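\documentclass[11pt]{article}

\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Concealing the size of an ordered hidden set:\\ optimal serial numbers for the German tank problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a hidden set is easy to estimate when its units carry consecutive serial numbers. We ask how much of this precision is forced by order alone. A producer labels up to $K$ units with increasing integers from $\{1,\ldots,M\}$, using a public random rule, without knowing how many units $N$ will exist when they are sampled. We show that the least $M$ for which samples of every size can be made indistinguishable across all values of $N$, to within total variation distance $\eps$, is asymptotic to $(1/\eps-1)K\log K$. A time-reversed coupon collector's process attains this bound. Its labels are nearly useless under every design that treats units symmetrically, so the ordered set behaves like an unordered one. We also find the limiting optimal disclosure under ``outfill'' asymptotics, show that for small $\eps$ two sampled units are as costly to protect against as any larger number, and identify the unique shortest rule whose label differences reveal nothing. Without a known capacity $K$, the number of labels needed per unit is exponential in $1/\eps$.
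\end{abstract}

\section{Introduction}

Equipment, invoices, case records and network packets are routinely numbered in the order in which they are created. Increasing numbers are useful because they show which of two units is older \citep{lee,rfc}. They also allow an outsider to learn how many units exist, as Allied analysts did for German equipment during the Second World War \citep{ruggles,goodman}.

Statistical work on this problem takes the numbering as given and seeks a good estimator \citep{goodman,clark,lee,simon,chatterjee}. Cheng, Eck and Crawford \citep{cheng} compare it with other size estimation problems under an ``outfill'' regime, in which the sample grows in proportion to the population size $N$. For ordered sets with consecutive labels, the mean squared error (MSE) is $O(1)$, and hiding the initial label does not change this rate. For unordered sets, a single uniform sample says nothing about $N$ beyond the fact that $N$ is at least the sample size, and two-sample capture-recapture has MSE of order $N$. This contrast raises a question. Is an ordered set easier to count because it is ordered, or can increasing labels be chosen so that it is as hard to count as an unordered set? If they can, how large must the labels be?

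Obfuscated serial numbers have been suggested as a defense \citep{simon}, and random offsets and increments are used for network identifiers \citep{rfc}, but we know of no optimality theory for them. The closest mathematical work concerns the secretary problem, where one wants numerical values that reveal little beyond their relative ranks. Ferguson \citep{ferguson} uses uniform values with a heavy-tailed random scale, and Gnedin \citep{gnedin} gives an exact real-valued solution of the game of googol. Gravin, Sun and Tang \citep[Lemma 2.4]{gravin} construct $K$ increasing random integers such that any two subsequences of equal length are within total variation distance $\eps$. That stronger property does conceal $N$, but their labels grow like a tower of exponentials of height $K-1$. For the related task of concealing whether an unseen value is the maximum, they use a range of order $(K/\eps)^K$.

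In this paper, we show that $(1+o(1))(1/\eps-1)K\log K$ labels are necessary and sufficient to conceal the size of an ordered set of at most $K$ units. We first define numbering schemes and measures of disclosure. We then construct a scheme, and show that it reduces estimation problems for ordered sets to their unordered counterparts. Next we prove matching lower bounds for all schemes. Finally we treat two variants, in which the initial label or the capacity is unknown, and discuss the limits of the protection. Proofs are in the appendices.

\section{Setting and notation}

\subsection{Ordered hidden sets}

Write $[x]=\{1,\ldots,x\}$, and fix integers $1\le K_0<K\le M$. Units are created one at a time. When the analyst takes a sample, the hidden set is $U=[N]$, where $N$ is an unknown parameter with $K_0\le N\le K$. We call $K$ the \emph{capacity}. The choice $K_0=1$ means that no lower bound on $N$ is known.

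\begin{definition}[Numbering scheme]
A numbering scheme is the law of a random sequence of integers $1\le X_1<\cdots<X_K\le M$. Unit $i$ carries the label $X_i$. The analyst knows the scheme, but not its realization.
\end{definition}

The labels must increase, and their law cannot depend on $N$. Without either constraint, $M=K$ would suffice: one could use a random permutation of $[K]$, or a sorted random subset of $[K]$ of size $N$.

A \emph{sample} of size $n\le N$ is a uniformly random subset $\{I_1<\cdots<I_n\}$ of $U$, independent of the labels. The analyst observes only $Y_j=X_{I_j}$, $j\in[n]$. Let $P_{n,N}$ be the law of $\{Y_1,\ldots,Y_n\}$. When $n$ is fixed, $\P_N$ and $\E_N$ denote probability and expectation at population size $N$.

\subsection{Measures of disclosure}

\begin{definition}[Disclosure]
For a given scheme and sample size $n$, let
\[
\eps_n=\max_{N,N'}\TV(P_{n,N},P_{n,N'}),\qquad
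\eta_n=1-\sum_S\min_N P_{n,N}(S),
\]
where $\TV$ is total variation distance and $N,N'$ range from $\max(n,K_0)$ to $K$. The minima of $\eps_n$ and $\eta_n$ over all schemes are denoted by $\eps_n^*$ and $\eta_n^*$.
\end{definition}

The power of a test between two population sizes exceeds its level by at most $\eps_n$. The Doeblin coefficient $1-\eta_n$ is the mass of the largest component shared by all of the laws $P_{n,N}$. Thus, with probability $1-\eta_n$, the sample can be regarded as drawn from a law that does not involve $N$. We always have $\eps_n\le\eta_n$. Both quantities are nondecreasing in $n$ for $n\le K_0$, since the analyst can discard units at random.

The results are expressed through
\begin{equation}\label{eq:ATD}
A=K\sum_{i=K_0}^{K-1}\frac1i,\qquad T=M-K+K_0,\qquad D=T-K+1 .
\end{equation}
Here $A$ is roughly $K\log(K/K_0)$, and $T$ is the largest value of $X_{K_0}$ that leaves room for the remaining units. Since $A\ge K-K_0$, we have $A+D>M-K$.

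\subsection{Asymptotic regimes}

Following \citep{cheng}, the \emph{infill} regime takes more and more independent samples from a fixed set. Every unit is eventually seen, so no scheme can prevent consistent estimation under infill. The \emph{outfill} regime takes a fixed number of samples from a growing set. Here it means that $K\to\infty$ with $K/K_0\to r\in(1,\infty)$, and that $n\le K_0$ grows in proportion to $K$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded away from zero and infinity.

\section{Concealing the size: the coupon scheme}

\subsection{A single sample}

Suppose that the density of issued labels grows exponentially along the integers. Sampling a smaller fraction of the units then has the same effect as shifting all labels, and a random starting point can hide a shift. In continuous time, this is the order statistic property of the Yule process \citep{neuts}. We need a version that is exact on the integers, keeps the labels distinct, and wastes little room at the ends of $[M]$.

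Let $a_x=1/\min(x,K)$. For $0\le i\le\min(x,K)$, define a random subset of $[x]$ as follows. Start with $i$ unlabeled coupons. For $y=x,x-1,\ldots,1$, give the label $y$ to at most one coupon, each unlabeled coupon being chosen with probability $a_y$. Every coupon receives a label (Lemma \ref{lem:coupon}), and we let $Q_{i,x}$ be the law of the set of labels. For $y\ge K$, each step is one draw of a coupon collector with $K$ coupon types.

\begin{definition}[Coupon scheme]
Suppose $D\ge1$, and let $Z=\sum_{x=K_0}^Ta_x=(A+D)/K$.
\begin{enumerate}
\item Set $X_{K_0}=x$ with probability $a_x/Z$, for $K_0\le x\le T$. Given $x$, draw the set of the first $K_0-1$ labels from $Q_{K_0-1,x-1}$.
\item Examine $y=X_{K_0}+1,\ldots,T$ in turn. If $i<K$ labels have been issued so far, issue $y$ as the next label with probability $ia_y$, and otherwise skip it.
\item Give any remaining units the labels $T+1,T+2,\ldots$.
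\end{enumerate}
\end{definition}

The largest label is at most $T+K-K_0=M$. Away from the ends of the range, the gap $X_{i+1}-X_i$ is geometric with mean $K/i$. Early units are therefore far apart, and the last units are almost consecutive. The following guarantee is non-asymptotic.

\begin{theorem}\label{thm:upper}
Suppose $D\ge1$, and let $\eta=A/(A+D)$. There is an exchangeable random vector $(W_1,\ldots,W_K)$ with the following property. Under the coupon scheme, for every $K_0\le N\le K$ and $n\le N$, the law of the $n$ sampled labels, listed in random order, is at least $1-\eta$ times the law of $(W_1,\ldots,W_n)$. In particular,
\[
\eps_n\le\eta_n\le\frac{A}{A+D}\qquad\text{for every } n .
\]
\end{theorem}

For example, a producer with $K_0=1$, a capacity of one million units and ten-digit serial numbers obtains $\eta<0.0015$. An analyst who happens to hold every existing unit can then scarcely tell that any are missing or that none are.

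\subsection{Other sampling designs}

An analyst may also use recaptures, failure times or network degrees. These are informative whatever the labels are, so the most a producer can ask is that the labels add nothing to them.

\begin{definition}[Symmetric design]
A symmetric design produces, for each $N$ and independently of the labels, an observation $O$ and a list $(i_1,\ldots,i_d)$ of the distinct units encountered. The length $d$ is a function of $O$, and given $O$ the list is uniform among lists of $d$ distinct elements of $[N]$. The \emph{unlabeled data} are $O$, and the \emph{labeled data} are $(O,X_{i_1},\ldots,X_{i_d})$.
\end{definition}

Any mechanism that is invariant under permutations of the units has this form: list the encountered units in random order, and let $O$ record their data by position in the list. This includes the binomial, waiting time and $k$-sample capture-recapture models of \citep{cheng}, and network scale-up from a sample of an Erd\H{o}s--R\'enyi hidden population, with any number of repetitions. For a nonnegative loss function, let $\mathcal R_{\rm lab}$ and $\mathcal R_{\rm unl}$ be the minimax risks over $K_0\le N\le K$ of randomized estimators based on the labeled and unlabeled data.

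\begin{theorem}\label{thm:design}
Under the coupon scheme, for every symmetric design and every nonnegative loss,
\[
\frac{D}{A+D}\,\mathcal R_{\rm unl}\le\mathcal R_{\rm lab}\le\mathcal R_{\rm unl}.
\]
\end{theorem}

This result lets us trace the transition from the bounded MSE of the German tank problem to the rates for unordered sets, as the number $M-K$ of spare labels grows.

\begin{theorem}\label{thm:mse}
Let $K\to\infty$ with $K_0=\lceil K/2\rceil$ and $n/K\to c\in(0,1/2)$, and let $M\ge K$ be arbitrary. The largest minimax MSE that a scheme can impose is of order
\[
1+\min\{M-K,\,K\}^2
\]
for one sample of size $n$, and of order $1+\min\{M-K,\sqrt K\}^2$ for two independent samples of size $n$.
\end{theorem}

In particular, about $\sqrt K$ spare labels are necessary and sufficient to reduce a two-sample analyst to the worst-case rate of capture-recapture.

\section{The number of labels required}

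\subsection{Large samples}

The widely spaced early labels of the coupon scheme cannot be avoided. Informally, adjacent labels in a sample of $n$ units out of $K$ are at least about $K/n$ apart. If a complete population of $n$ units is to resemble that sample, its last gaps must be equally large. Summing over $n$ shows that the labels must travel a distance of about $A$ as $N$ grows, and a long range is needed to hide this movement. The next theorem makes the argument precise.

\begin{theorem}\label{thm:lower}
Let $n\le K_0$, $M>K$ and $B=n\min\{1,(M-K)/K\}$. Every numbering scheme satisfies
\[
\eps_n\ge(1-6B^{-1/4})\frac{A}{A+M-K}
\qquad\text{and, if $D\ge1$,}\qquad
\eta_n\ge(1-6B^{-1/4})\frac{A}{A+D}.
\]
Consequently, if $D\ge1$ and $B\to\infty$, then $\eta_n^*\sim A/(A+D)$ and $\eps_n^*\ge(1/2-o(1))\eta_n^*$. If in addition $K_0=o(K)$ or $K-K_0=o(M-K)$, then $\eps_n^*\sim\eta_n^*$.
\end{theorem}

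The condition $B\to\infty$ says that the sample is large, and that the number of spare labels is large compared with $K/n$, the estimation error in the classical problem. Under outfill with $M/K\to\rho>2-1/r$, the theorem gives
\begin{equation}\label{eq:outfill}
\eta_n^*\longrightarrow\frac{\log r}{\log r+\rho-2+1/r},
\end{equation}
whatever the sampling fraction. If $\rho<2-1/r$, then $\eps_n^*\to1$, because $Y_n\le T$ when $N=K_0$, whereas $Y_n\ge I_n=K-O_P(1)$ when $N=K$.

We can now answer the question posed in the introduction. Let $M(K,\eps)$ be the least $M$ for which some scheme with $K_0=1$ has $\eps_n\le\eps$ for every $n$.

\begin{theorem}\label{thm:main}
Fix $\eps_0<1$. As $K\to\infty$, uniformly in $0<\eps\le\eps_0$,
\[
M(K,\eps)\sim\Big(\frac1\eps-1\Big)K\log K .
\]
\end{theorem}

For $\eps\le1/2$, concealment therefore adds $\log_2\log K+\log_2(1/\eps)+O(1)$ bits to each serial number.

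\subsection{Samples of one or two units}

A producer who expects few units to be seen might hope to use a shorter range. The logarithmic factor can be saved against a single observation, but nothing can be saved against two, even in the leading constant.

\begin{theorem}\label{thm:pairs}
Let $K\to\infty$ with $2\le K_0\le K/2$ and $M/A\to\infty$. Then
\[
\eps_1^*\sim\frac{K-K_0}{2M},\qquad\text{and}\qquad
\eps_n^*\sim\frac AM\quad\text{uniformly in } 2\le n\le K_0 .
\]
\end{theorem}

\section{Other numbering problems}

\subsection{Unknown initial label}

Goodman \citep{goodman} also treats labels that start from a completely unknown integer. His estimator uses only the range $Y_n-Y_1$, and has MSE $O(1)$ under outfill when the labels are consecutive \citep{cheng}. To study all estimators that are invariant under shifts, we drop the bound $M$ and identify a scheme with the law of its gaps $G_i=X_{i+1}-X_i$, $i\in[K-1]$.

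Call a scheme \emph{perfect} if, for every $n$, the law of $(Y_2-Y_1,\ldots,Y_n-Y_1)$ is the same for all $n\le N\le K$. The law of every shift-invariant estimator is then free of $N$. This version of the problem has an exact solution for every $K\ge2$.

\begin{theorem}\label{thm:perfect}
Let the $G_i$ be independent and geometric on $\{1,2,\ldots\}$, with means $(K-1)/i$. This scheme is perfect, and
\[
\E(X_K-X_1)=(K-1)\sum_{i=1}^{K-1}\frac1i .
\]
Every other perfect scheme has a strictly larger value of $\E(X_K-X_1)$.
\end{theorem}

\subsection{Unknown capacity}

The coupon scheme depends on $K$. A producer with no known capacity must choose one infinite increasing random sequence of positive integers that works at every scale. We say that it uses at most $\rho$ labels per unit if $\limsup_N X_N/N\le\rho$ almost surely. One example is the \emph{secret rate} scheme, a discrete form of the random scale in \citep{ferguson}: draw $p$ from the density $1/(p\log\rho)$ on $[1/\rho,1]$, and then issue each positive integer independently with probability $p$.

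\begin{theorem}\label{thm:nocap}
Fix $1<r<\rho$ and $0<c\le1$, and let $K_0\to\infty$ with $K=\lfloor rK_0\rfloor$ and $n=\lfloor cK_0\rfloor$. Every infinite scheme that uses at most $\rho$ labels per unit satisfies
\[
\limsup\eps_n\ge\frac{\log r}{\log r+\log\rho}.
\]
The secret rate scheme satisfies $\limsup\eta_n\le\log r/\log\rho$.
\end{theorem}

Knowing the capacity thus gives an exponential saving. To conceal a factor of two in $N$ with $\eps=0.01$, equation \eqref{eq:outfill} shows that $M=71K$ suffices when $K$ is known and large. A scheme that works at every scale needs at least $2^{99}$ labels per unit.

\section{Discussion}

Increasing labels need not make a hidden set easier to count. With a modestly longer serial number, a producer can keep the order and leave the analyst with essentially the problem posed by an unordered set. Table \ref{tab} collects the results.

\begin{table}[h]
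\centering\small
\begin{tabular}{lll}
\toprule
Setting & Quantity & Result\\
\midrule
All $N\le K$, all $n$ & least range $M$ & $\sim(1/\eps-1)K\log K$\\
Large samples & $\eta_n^*$ & $\sim A/(A+D)$\\
One unit, $M/A\to\infty$ & $\eps_1^*$ & $\sim(K-K_0)/(2M)$\\
Two or more units, $M/A\to\infty$ & $\eps_n^*$ & $\sim A/M$\\
Outfill, one sample & largest minimax MSE & $\asymp1+\min\{M-K,K\}^2$\\
Outfill, two samples & largest minimax MSE & $\asymp1+\min\{M-K,\sqrt K\}^2$\\
Unknown initial label & least $\E(X_K-X_1)$ & $(K-1)\sum_{i<K}1/i$\\
Unknown capacity, $\rho\to\infty$ & least $\limsup\eps_n$ & $\sim\log r/\log\rho$\\
\bottomrule
\end{tabular}
\caption{Results for increasing labels, under the hypotheses of the corresponding theorems. The quantities $A$ and $D$ are defined in \eqref{eq:ATD}.}
\label{tab}
\end{table}

The guarantees assume that sampling treats old and new units alike, that production dates are not observed, and that the population does not change between samples. If it grows between two samples, their relative ranks already carry information about the growth factor, and no increasing labels can remove that information.

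Two constants remain undetermined. In the regime of \eqref{eq:outfill} we have found the limit of $\eta_n^*$, but have located $\eps_n^*$ only within a factor of two. For a fixed sample size, our results are sharp only when the disclosure tends to zero.

\appendix

\section{Subsampling and population growth}

The first lemma underlies the construction, and the second underlies the lower bounds. For a measure $\nu$ on subsets of $[x-1]$, let $\nu^{+x}$ be its image under $S\mapsto S\cup\{x\}$.

\begin{lemma}[Subsampling]\label{lem:coupon}
For $0\le i\le\min(x,K)$, the procedure defining $Q_{i,x}$ gives the $i$ coupons distinct, exchangeable labels. A uniformly random $n$-subset of a set with law $Q_{i,x}$ has law $Q_{n,x}$. For $i\ge1$,
\begin{equation}\label{eq:rec}
Q_{i,x}=ia_x\,Q_{i-1,x-1}^{+x}+(1-ia_x)\,Q_{i,x-1},
\end{equation}
where the last term is absent if $i=x$.
\end{lemma}

\begin{proof}
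Suppose that $j\le\min(y,K)$ coupons are unlabeled when $y$ is reached. Then $ja_y\le1$, so the step is well defined. If $j=y$, then $ja_y=1$, so in every case at most $y-1$ coupons remain unlabeled afterwards. By induction, none remains at the end. The rule is symmetric in the coupons, so their labels are exchangeable. Given the past, each unlabeled coupon among the first $n$ receives $y$ with probability $a_y$. These $n$ coupons therefore follow the procedure defining $Q_{n,x}$, which proves the claim about subsets. Conditioning on the first step gives \eqref{eq:rec}.
\end{proof}

\begin{lemma}[Population growth]\label{lem:growth}
For every scheme, every integer $x$, and $1\le j<n\le N<K$,
\[
\P_N(Y_j\le x)-\P_{N+1}(Y_j\le x)=\frac{j}{N+1}\,\P_N(Y_j\le x<Y_{j+1}).
\]
Consequently, for $1\le j<n\le K_0$,
\begin{equation}\label{eq:flux}
\sum_{N=K_0}^{K-1}\frac{\P_N(Y_j\le x<Y_{j+1})}{N+1}\le\frac{\eps_n}{j}.
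\end{equation}
\end{lemma}

\begin{proof}
Take a sample from $[N]$. Replace at most one of its members by unit $N+1$, each member being chosen with probability $1/(N+1)$. The result is a uniform sample from $[N+1]$. Let $V$ be the number of sampled labels that are at most $x$, so that $Y_j\le x$ if and only if $V\ge j$. Since $X_{N+1}$ exceeds all earlier labels, the replacement either leaves $V$ unchanged or lowers it by one. If $V=j<n$, then $X_{N+1}>Y_{j+1}>x$, so $V$ falls exactly when one of the $j$ smallest labels is replaced. This proves the identity. Summing over $N$, its left side telescopes to $\P_{K_0}(Y_j\le x)-\P_K(Y_j\le x)\le\eps_n$.
\end{proof}

\section{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $X_{K+1}=X_K+1$. For $K_0\le i\le K$ and $i\le x\le T$, define
\[
\nu_{i,x}(S)=\P\big(\{X_1,\ldots,X_i\}=S,\ X_i\le x<X_{i+1}\big).
\]
We show by induction on $x$ that
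\begin{equation}\label{eq:reverse}
\nu_{i,x}=\frac{Q_{i,x}}{iZ}.
\end{equation}
Split the event according to whether $X_i=x$ or $X_i<x$. The case $X_i=x$ contributes $(a_x/Z)Q_{i-1,x-1}^{+x}$. For $i=K_0$ this is step 1 of the scheme. For $i>K_0$, step 2 gives the contribution $(i-1)a_x\nu_{i-1,x-1}^{+x}$, which has the stated form by induction.

The case $X_i<x$ is impossible if $i=x$. Otherwise it contributes $(1-ia_x)\nu_{i,x-1}$. For $i<K$ this is step 2, and for $i=K$ both the contribution and the factor $1-Ka_x$ are zero. Adding the two cases and using \eqref{eq:rec} proves \eqref{eq:reverse}, including the base case $x=K_0$.

Fix $K_0\le N\le K$. For $K\le x<T$, equation \eqref{eq:reverse} gives
\[
\P\big(\{X_1,\ldots,X_N\}=S,\ X_{N+1}=x+1\big)=\frac NK\,\nu_{N,x}(S)=\frac{Q_{N,x}(S)}{KZ}.
\]
The first equality follows from step 2 if $N<K$, and from the convention for $X_{K+1}$ if $N=K$. The event $X_N\le T<X_{N+1}$ is disjoint from these events, and contributes $\nu_{N,T}\ge Q_{N,T}/(KZ)$. Since $KZ=A+D$, subsampling and Lemma \ref{lem:coupon} yield
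\begin{equation}\label{eq:minor}
P_{n,N}\ge\frac1{A+D}\sum_{x=K}^TQ_{n,x}=(1-\eta)\cdot\frac1D\sum_{x=K}^TQ_{n,x}.
\end{equation}
Let $W_1,\ldots,W_K$ be the labels of the coupons in the procedure defining $Q_{K,x}$, with $x$ uniform on the $D$ integers $K,\ldots,T$. The average on the right of \eqref{eq:minor} is the law of $\{W_1,\ldots,W_n\}$. By exchangeability, listing both sets in random order gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
The upper bound holds because labels can be ignored. For the lower bound, let $\delta$ be an estimator based on the labeled data, and let $\ell\ge0$ be the loss. Given $O$, the vector $(X_{i_1},\ldots,X_{i_d})$ is distributed as the labels of a sample of size $d$ in random order. Taking $W$ independent of $O$, Theorem \ref{thm:upper} gives, for every $N$,
\[
\E_N\,\ell\big(\delta(O,X_{i_1},\ldots,X_{i_d}),N\big)\ge(1-\eta)\,\E_N\,\ell\big(\delta(O,W_1,\ldots,W_d),N\big).
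\]
The law of $W$ does not depend on $N$, so $\delta(O,W_1,\ldots,W_d)$ is a randomized estimator based on $O$. Maximize over $N$ and take the infimum over $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
Write $s=M-K$. We begin with upper bounds. Every scheme has $i\le X_i\le i+s$, so the largest label in one sample satisfies $(Y_n-N)^2\le s^2+(N-I_n)^2$. Since $\P_N(N-I_n\ge t)\le(1-n/K)^t$ for integers $t\ge0$, its MSE is $s^2+O(1)$. A constant estimator has MSE at most $K^2$. With two samples, the overlap $m$ is hypergeometric with mean $n^2/N$ and variance at most $n$. The Lincoln--Petersen estimator $n^2/m$, truncated to $[K_0,K]$, is a function of $m$ with Lipschitz constant $K^2/n^2$, and equals $N$ at $m=n^2/N$. Its MSE is therefore $O(K)$.

For lower bounds, recall the two-point inequality. If the laws of the data at two values of $N$ differing by $h$ share a component of mass $\beta$, then the sum of the two MSEs is at least $\beta h^2/2$. With consecutive labels and $k\le2$ samples, the law at $N=K$ is at least $(1-n/K)^k$ times the law at $N=K-1$. This gives a positive constant lower bound for every $s$.

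Now let $s\ge2$. Put $h=\lfloor\min(s,K)/2\rfloor$ for one sample and $h=\lfloor\min(s,\sqrt K)/2\rfloor$ for two. Use the coupon scheme for the smaller range $K-h\le N\le K$. For this range, $A\le2h$ and $D=s-h+1>h$, so Theorem \ref{thm:design} gives $\mathcal R_{\rm lab}\ge\mathcal R_{\rm unl}/3$.

For one sample, the unlabeled data are trivial and $\mathcal R_{\rm unl}\ge h^2/4$. For two samples, take $O=m$, and list the units seen twice, then those seen only in the first sample, then the rest, each group in random order. At both $N=K-h$ and $N=K$, the overlap has mean $n^2/K+O(\sqrt K)$ and variance asymptotic to $c^2(1-c)^2K$. By the local limit theorem for the hypergeometric distribution, both laws give mass of order $K^{-1/2}$ to each integer within $\sqrt K$ of $n^2/K$. Their shared mass is thus bounded away from zero, and $\mathcal R_{\rm unl}$ is at least a constant multiple of $h^2$.
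\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\beta=B^{-1/4}$. We may assume $\beta\le1/6$. Define
\[
J=\lfloor\sqrt B\rfloor,\qquad \mu=\frac{J(K+1)}{n+1},\qquad w=\lceil\mu/\beta\rceil,\qquad b=K+1-w,
\]
and note that $1\le J<n$. Consider the statistic
\[
f=\min\Big\{1,\frac{Y_n-Y_{n-J}}{\mu}\Big\}\,\mathbf 1\{Y_{n-J}\ge b\}\in[0,1].
\]

We first show that $f$ is usually close to one when $N=K$. The $n+1$ spacings $I_1,I_2-I_1,\ldots,K+1-I_n$ are then exchangeable. Hence $\Delta=I_n-I_{n-J}$ has the law of $I_J$, with mean $\mu$ and variance
\[
\frac{J(n+1-J)(K+1)(K-n)}{(n+1)^2(n+2)}\le\frac{\mu^2}{J}.
\]
It follows that $\E(\mu-\Delta)_+=\frac12\E|\Delta-\mu|\le\mu/(2\sqrt J)$. Also, $K+1-I_{n-J}$ has mean $(J+1)\mu/J\le2\mu$, so Markov's inequality gives $\P_K(I_{n-J}<b)\le2\mu/w$. The labels are increasing positive integers, so $Y_n-Y_{n-J}\ge\Delta$ and $Y_{n-J}\ge I_{n-J}$. Therefore
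\begin{equation}\label{eq:f}
\E_K(1-f)\le\frac1{2\sqrt J}+\frac{2\mu}{w}\le3\beta .
\end{equation}

For an integer $z\ge b$, let $C_z$ be the number of integers $x\in[b,z)$ with $Y_{n-J}\le x<Y_n$. Then $C_z\ge\mu f$ whenever $Y_n\le z$. Summing \eqref{eq:flux} over $n-J\le j<n$ and $b\le x<z$ gives
\[
\sum_{N=K_0}^{K-1}\frac{\E_NC_z}{N+1}\le\eps_n(z-b)\frac{J}{n-J}.
\]
Since $N\ge n$, we have $(K+1)\sum_{N=K_0}^{K-1}1/(N+1)\ge An/(n+1)$. Since $n\ge B$,
\[
\frac{n(n-J)}{(n+1)^2}\ge1-\frac{J+2}{n}\ge1-\beta^2-2\beta^4\ge1-\beta .
\]
Combining these three inequalities,
\begin{equation}\label{eq:window}
(1-\beta)A\,\min_N\frac{\E_NC_z}{\mu}\le\eps_n(z-b).
\end{equation}
We also record that $1\le\mu\le\sqrt B\,K/n$ and $K/n\le(M-K)/B$, so $w\le2\mu/\beta\le2\beta(M-K)$.

Take $z=M$. By \eqref{eq:f}, $\E_NC_M/\mu\ge\E_Nf\ge1-3\beta-\eps_n$ for every $N$. Then \eqref{eq:window} gives
\[
(1-4\beta)A\le\eps_n(A+M-K+w)\le\eps_n(1+2\beta)(A+M-K).
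\]
The first bound follows because $(1-4\beta)/(1+2\beta)\ge1-6\beta$.

If $D\ge1$, take $z=T$, and let $\pi(S)=\min_NP_{n,N}(S)$. This measure has mass $1-\eta_n$. It is supported on subsets of $[T]$, because $X_{K_0}\le T$ in every scheme. Since $\pi\le P_{n,K}$, inequality \eqref{eq:f} gives $\int(1-f)\,d\pi\le3\beta$. Hence $\E_NC_T/\mu\ge\int f\,d\pi\ge1-3\beta-\eta_n$ for every $N$. Using \eqref{eq:window} with $\eps_n\le\eta_n$, $T-b\le D+w$ and $M-K<A+D$, we obtain
\[
(1-4\beta)A\le\eta_n(A+D+w)\le\eta_n(1+2\beta)(A+D),
\]
which proves the second bound.

The asymptotic claims follow from these bounds and Theorem \ref{thm:upper}. Indeed, the two denominators differ by $K-K_0-1<A$, so their ratio is at most two. The ratio tends to one if $K-K_0=o(M-K)$. It also does so if $K_0=o(K)$, because $A\ge K\log(K/K_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $K_0=1$ we have $A\sim K\log K$ and $D=M-2K+2$. By Theorem \ref{thm:upper}, it suffices that $D\ge(1/\eps-1)A$. Hence $M(K,\eps)\le(1/\eps-1)A+2K$, and the last term is negligible uniformly in $\eps\le\eps_0$.

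Conversely, suppose a scheme with labels in $[M]$ has $\eps_n\le\eps$ for all $n$. Regard it as a scheme with labels in $[M']$, where $M'=\max(M,2K)$. Apply Theorem \ref{thm:lower} to the smaller range of $N$ given by $K_0=n=\lceil\log K\rceil$. Then $B=n\to\infty$, and again $A\sim K\log K$. We obtain $\eps\ge(1-o(1))A/(A+M')$, where the $o(1)$ term depends only on $K$. Thus $M'\ge(1-o(1))(1/\eps-1)K\log K$ uniformly in $\eps\le\eps_0$. For large $K$ this exceeds $2K$, so $M'=M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Since $A\ge K/2$, the hypotheses imply $M/K\to\infty$.

Let $n=1$. In any scheme $X_i-i$ is nondecreasing, so $(K-K_0)/2\le\E_KY_1-\E_{K_0}Y_1\le\eps_1M$. For the upper bound, take $X_i=V+i$ with $V$ uniform on $\{0,\ldots,M-K\}$. For $N<N'$, couple uniform indices $I\in[N]$ and $I'\in[N']$ so that $I\le I'$. By convexity of total variation distance,
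\[
\TV(P_{1,N},P_{1,N'})\le\frac{\E(I'-I)}{M-K+1}\le\frac{K-K_0}{2(M-K+1)}.
\]

For $2\le n\le K_0$, Theorem \ref{thm:upper} gives $\eps_2^*\le\eps_n^*\le(1+o(1))A/M$. It remains to bound $\eps_2$ from below for schemes that attain $\eps_2^*$. For these schemes $\eps_2\to0$. We take $n=2$ and claim that
\begin{equation}\label{eq:gap}
\min_{K_0\le N\le K}\E_N(Y_2-Y_1)\ge(1-o(1))K .
\end{equation}

Fix $\lambda>0$ and $0<\delta<1/4$. For $K>\lambda$, set $q=1-\lambda/K$, $\phi_N=\E_Nq^{Y_2-Y_1}$ and
\[
F(N)=\E\sum_{i<j\le N}q^{X_j-X_i}=\binom N2\phi_N .
\]
We have $F(N)-F(N-1)=\E\sum_{i<N}q^{X_N-X_i}$. Because $X_{N+1}-X_N\ge1$, it follows that $F(N+1)-F(N)\le1+q\{F(N)-F(N-1)\}$. Equivalently, for $N<K$,
\begin{equation}\label{eq:diff}
\mathcal LF(N):=F(N+1)-2F(N)+F(N-1)+\frac\lambda K\{F(N)-F(N-1)\}\le1 .
\end{equation}
Write $F(N)=\binom N2\phi_K+e(N)$, so that $|e(N)|\le\eps_2K^2/2$ for $K_0\le N\le K$. The operator $\mathcal L$ maps $\binom N2$ to $1+\lambda(N-1)/K$.

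Let $h=\lfloor\delta K\rfloor$ and $t=K-h$. We sum \eqref{eq:diff} over $|N-t|<h$ with weights $v_N=h-|N-t|$. These weights total $h^2$ and are symmetric about $t$. All arguments of $F$ lie in $[K-2h,K]\subseteq[K_0,K]$. Summation by parts gives
\[
\sum_Nv_N\,\mathcal Le(N)=e(t+h)-2e(t)+e(t-h)+\frac\lambda K\sum_{N=t}^{t+h-1}\{e(N)-e(N-h)\},
\]
which is at most $(2+\lambda)\eps_2K^2$ in absolute value. Hence
\[
\phi_K\Big(1+\frac{\lambda(t-1)}K\Big)\le1+(2+\lambda)\,\eps_2\frac{K^2}{h^2}.
\]
Letting $K\to\infty$ and then $\delta\to0$ shows that $\limsup\phi_K\le1/(1+\lambda)$. Since $1-q^d\le\lambda d/K$ for positive integers $d$,
\[
\frac{\E_N(Y_2-Y_1)}K\ge\frac{1-\phi_N}\lambda\ge\frac{1-\phi_K-\eps_2}{\lambda}\ge\frac1{1+\lambda}-o(1),
\]
uniformly in $N$. Letting $\lambda\to0$ proves \eqref{eq:gap}.

Finally, sum \eqref{eq:flux} with $j=1$ over $x\in[M]$ and use \eqref{eq:gap}:
\[
\eps_2M\ge\sum_{N=K_0}^{K-1}\frac{\E_N(Y_2-Y_1)}{N+1}\ge(1-o(1))\Big(A-\frac K{K_0}\Big).
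\]
The right side is $(1-o(1))A$, because $AK_0/K\ge K_0\log(K/K_0)\to\infty$ when $2\le K_0\le K/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
The case $K=2$ is immediate, so let $L=K-1\ge2$. The \emph{shape} of a finite set of integers is its vector of successive gaps. Let $\pi_n$ be the law of $(G_1,\ldots,G_{n-1})$ in the geometric scheme.

At each time $0,-1,-2,\ldots$, draw one of $L$ coupons uniformly and independently. Label each coupon by the largest time at which it is drawn. Among any $n$ given coupons, the gaps between labels, read from the top, are independent geometric variables with success probabilities $(n-1)/L,\ldots,1/L$. Their shape therefore has law $\pi_n$. Applying this to $N$ coupons and to a random subset of $n$ of them shows that the shape of the sample has law $\pi_n$ whenever $n\le N\le L$.

For $N=K$, note that $G_L=1$ and that the largest coupon label is $0$. The whole population thus has the shape of the $L$ coupon labels together with the point $1$. Deleting the point $1$ leaves a shape with law $\pi_L$. Deleting a uniformly chosen coupon label has the same effect as making one more draw at time $1$, and so also leaves a shape with law $\pi_L$. Hence a sample of size $L$ has shape law $\pi_L$, and by subsampling, a sample of size $n\le L$ has shape law $\pi_n$. The scheme is perfect.

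Now take any perfect scheme with $\E(X_K-X_1)<\infty$, and let $g_i=\E G_i$. Among the first $N$ units, gap $i$ lies between $i(N-i)$ pairs. Equality of the means of $Y_2-Y_1$ for $n=2$ therefore gives
\[
\sum_{i<N}i(N-i)g_i=\binom N2g_1,\qquad 1\le N\le K .
\]
Taking differences in $N$ gives $\sum_{i\le N}ig_i=Ng_1$ for $N\le L$. Hence $ig_i=g_1=Lg_L\ge L$ for all $i\le L$. It follows that $\E(X_K-X_1)\ge L\sum_{i\le L}1/i$, with equality only if $G_L=1$ almost surely.

Suppose $G_L=1$. Consider the Markov chain on shapes of $L$-point sets that adds a point one above the maximum and then deletes one of the $K$ points uniformly. Perfection for $n=L$ says that the law of $(G_1,\ldots,G_{L-1})$ is stationary for this chain. From any state, with probability $K^{-L}$, the smallest point is deleted $L$ times in a row, which leaves $L$ consecutive integers. The $L$-step kernel thus contracts total variation distance by a factor of at most $1-K^{-L}$, so the chain has at most one stationary law. The geometric scheme shows that this law is $\pi_L$.
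\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nocap}]
Let $t=\lfloor\log\rho/\log r\rfloor+1$, so that $r^t>\rho$. Let $N_0\to\infty$, put $N_{j+1}=\lfloor rN_j\rfloor$, and consider samples of size $n=\lfloor cN_0\rfloor$. When $N=N_0$, we have $Y_n\le X_{N_0}\le(\rho+o_P(1))N_0$. When $N=N_t$, we have $Y_n\ge I_n=(r^t+o_P(1))N_0$. Hence $\TV(P_{n,N_0},P_{n,N_t})\to1$. By subsampling, $\TV(P_{n,N_j},P_{n,N_{j+1}})$ is at most the value of $\eps_{\lfloor cN_j\rfloor}$ for $K_0=N_j$. The triangle inequality now shows that the limit superior in the theorem is at least $1/t\ge\log r/(\log r+\log\rho)$.

In the secret rate scheme, $X_N/N\to1/p\le\rho$ almost surely. Given $X_{N+1}=x$, the first $N$ labels form a uniform $N$-subset of $[x-1]$. The sample is then a uniform $n$-subset of $[x-1]$, whatever $N$ is. Therefore
\[
1-\eta_n\ge\sum_{x>K}\ \min_{K_0\le N\le K}\P(X_{N+1}=x).
\]
For $x>N$,
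\[
\P(X_{N+1}=x)=\frac1{\log\rho}\int_{1/\rho}^1\binom{x-1}Np^N(1-p)^{x-1-N}\,dp=\frac{\P(\xi\ge1/\rho)}{x\log\rho},
\]
where $\xi$ has the Beta$(N+1,x-N)$ distribution. Fix $r<\rho'<\rho$. For $K<x\le\rho'K_0$ and $K_0\le N\le K$, the mean of $\xi$ is at least $1/\rho'$ and its variance is at most $1/K$. By Chebyshev's inequality, $\P(\xi\ge1/\rho)\to1$ uniformly over these $x$ and $N$. Thus $\liminf(1-\eta_n)\ge\log(\rho'/r)/\log\rho$. Letting $\rho'\to\rho$ completes the proof.
\end{proof}

\end{document}
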